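# Robustness to case deletion implies significance in regression with symmetric errors

Claude

*Autonomous unpublished manuscript*

Robust regression methods discard or down-weight observations, and a finding is trusted more if it survives such changes. We give this practice a finite-sample calibration. Suppose the errors are independent and symmetric. Then, for every design and every equivariant estimator, the range of the estimates obtained by deleting about $1.96\sqrt n$ observations in all possible ways is a 95% confidence interval. The exact bound is that of the sign test, whatever the number of covariates, and $m$ adversarial outliers cost $2m$ further deletions. We then allow deletion costs that are chosen after seeing the data. Through an isoperimetric inequality on the discrete cube, we find the optimal tail exponent and, as the largest cost tends to zero, the exact normal critical value. For a smoothed least absolute deviation estimator, this gives a closed-form interval that is valid for every design and sample size without moment conditions. For Gaussian covariates, nondegenerate errors and no adversarial outliers, it is asymptotically the Wald interval whenever $p\log^3 n=o(n)$.

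AMS 2000 subject classifications: Primary 62F35, 62G15; secondary 60E15.

Keywords and phrases: Case deletion, Finite-sample inference, Isoperimetry, Least absolute deviation, Leverage points, Outlier detection.

## 1. INTRODUCTION

Consider the linear model

$$y_i=\mathbf x_i'\boldsymbol\beta^*+\varepsilon_i,\qquad 1\le i\le n,\tag{1}$$

with design matrix $\mathbf X\in\mathbb R^{n\times p}$, and let $\theta=\mathbf a'\boldsymbol\beta^*$ be a contrast of interest. The errors are independent and symmetric about zero. They may have no moments and unrelated scales, and the design may contain leverage points.

Many robust estimators for this model work by changing the weights of observations. Trimmed least absolute deviation (LAD) regression [13] sets some weights to zero. The penalized weighted LAD (PWLAD) estimator of Gao and Feng [10] selects weights $w_i$ under a penalty $\sum_i\varpi_i|1-w_i|$, where the costs $\varpi_i$ are computed from the data. It estimates $\boldsymbol\beta^*$ and flags outliers in one step. However, the theory in [10] is asymptotic, starts from an accurate initial fit, and attaches no margin of error to the coefficients. Such a margin is hard to derive for a nonconvex procedure that includes screening and tuning.

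We show that the weight penalty itself supplies one. Ask how much penalty must be paid, by deleting observations, to move an estimate to a hypothesized value. If that value is true, the answer obeys a tail bound that does not depend on the design, the dimension, the symmetric error laws or the equivariant estimator used. There are three main results.

1. With equal costs, the sharp bound is the binomial tail of the sign test. The sample median is thus the worst case among all designs and estimators (Theorem 1).
2. With costs of unit Euclidean norm chosen from the data, the optimal tail exponent is $z^2/4$. As the largest allowed cost tends to zero, the worst-case tail becomes $\Phi(-z/\sqrt2)$ for $z>\sqrt2$ (Theorems 2 and 3).
3. In regular problems these guarantees cost nothing to first order. We prove this for LAD with fixed $p$, and for smoothed LAD with Gaussian covariates and $p\log^3n=o(n)$ (Theorems 4 and 5).

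Sensitivity to worst-case deletion was studied by Broderick, Giordano and Meager [6], as a diagnostic distinct from sampling uncertainty. For least squares, [22, 23] certify that no small deletion changes a sign, [1] bounds the effect of deletions under random designs, and [16] tests whether the most influential set is unusually influential. To our knowledge, a deletion certificate has not previously been calibrated as a finite-sample test about $\theta$.

Exact inference with symmetric errors goes back to Hartigan [12]. The sign-based methods of [7, 8] give joint regions for $\boldsymbol\beta^*$. To treat one contrast, one projects such a region or maximizes over it [4], and so pays for all the nuisance coefficients. The permutation tests of [18, 11] need exchangeable errors. The test of [11] also loses a factor of two in level, which [19] shows to be unavoidable for its group version. The HulC [17] is valid under our assumptions on clean data, but it splits the sample into batches and is wider than the Wald interval. We know of no earlier interval for a robust estimator that is valid for all designs and symmetric errors and also attains the Wald length with $p$ nearly of order $n$.

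Theorem 1 is a short reduction to Kleitman's diameter theorem [14]. Theorems 2 and 3 need a new inequality, Proposition 3. Talagrand's convex distance inequality [24] finds two points that are close in a metric chosen by one of them, and on the uniform cube it has the same exponent as ours. We need closeness in the metrics chosen by both points, and we need the normal quantile in place of an exponential bound. The proof uses Marton's sequential coupling [21]. It also draws on the inductive and martingale proofs of Gaussian isoperimetry [5, 3], and on the device of forcing a coordinate when this gives a large gain [20].

Section 2 defines the intervals and gives an algorithm. Section 3 treats coverage and outlier detection, and Section 4 treats length. Section 5 is a discussion. All proofs are in Section 6.

## 2. DELETION INTERVALS: METHOD AND IMPLEMENTATION

For $S\subset\{1,\dots,n\}$, let $T_S$ be the estimate of $\theta$ computed from the observations in $S$. We allow $T_S$ to be any nonempty subset of $\mathbb R$. It may contain all solutions when there are ties, and it may equal $\mathbb R$ when $\theta$ is not identified from $S$.

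For a cost vector $\mathbf c\in[0,\infty)^n$, write $c(K)=\sum_{i\in K}c_i$. Given a budget $z\ge0$, define

$$I(\mathbf c,z)=\text{the smallest closed interval containing }\bigcup_{K:\,c(K)\le z}T_{K^c}.\tag{2}$$

With unit costs and budget $k$, this is the leave-$k$-out range, denoted by $I_k$. To let the data choose the costs, put

$$\mathcal C_\eta=\{\mathbf c\in[0,\eta]^n:\|\mathbf c\|_2\le1\},\qquad J_\eta(z)=\bigcap_{\mathbf c\in\mathcal C_\eta}I(\mathbf c,z),\qquad 0<\eta\le1.\tag{3}$$

The interval $J_\eta(z)$ contains the full-sample estimate, and $J_\eta(z)\supset J_1(z)$.

*Remark 1*: The cost $c(K)$ is the PWLAD penalty with $\varpi_i=c_i$, evaluated at weights that are zero on $K$ and one elsewhere. A coverage bound for $J_\eta(z)$ applies to $I(\mathbf c,z)$ for every data-dependent choice of $\mathbf c\in\mathcal C_\eta$.

*Remark 2*: Any interval containing (2) inherits its coverage. Certified bounds such as those of [22, 23] therefore give valid inference. A greedy search over deletion sets gives only an inner approximation, which need not.

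### 2.1 A closed form for smoothed LAD

The smoothed LAD estimator minimizes $\sum_{i\in S}\{1+(y_i-\mathbf x_i'\boldsymbol\beta)^2\}^{1/2}$. Its score is $\psi(r)=r/\sqrt{1+r^2}$. For this estimator, a single fit gives an outer bound for (3).

**Algorithm 1** Deletion interval for smoothed LAD

**Given** $\mathbf a$, $\eta$, $z>0$ and $\nu\in(0,1)$ with $\nu\le\eta\sqrt n$.

1. If $\mathbf X$ has rank less than $p$, output $\mathbb R$. Otherwise compute the full-sample fit $\widehat{\boldsymbol\beta}$, its residuals $r_i$, and $\widehat{\mathbf H}=\sum_i\psi'(r_i)\mathbf x_i\mathbf x_i'$.
2. Let $b_i=\mathbf a'\widehat{\mathbf H}^{-1}\mathbf x_i$ and $\ell_i=b_i\psi(r_i)$. With $\boldsymbol\ell_\pm$ the positive and negative parts of $\boldsymbol\ell$, set
$$\varsigma_\pm=\max\left\{\frac{\|\boldsymbol\ell_\pm\|_2}{\sqrt{1-\nu^2}},\ \frac{\|\boldsymbol\ell\|_\infty}{\eta}\right\}.$$
3. Let $\mathbf P=\mathbf X(\mathbf X'\mathbf X)^{-1}\mathbf X'$, and let $\gamma$ be the smallest eigenvalue of $(\mathbf X'\mathbf X)^{-1}\widehat{\mathbf H}$. Set
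$$k=\lceil z\sqrt n/\nu\rceil,\qquad \Lambda=\gamma^{-1}\Big(\max_iP_{ii}+k\max_{i\ne j}|P_{ij}|\Big),\qquad R=32k\Lambda\|\mathbf b\|_\infty.$$
4. If $\Lambda\ge1/4$, output $\mathbb R$. Otherwise output
$$[\,\mathbf a'\widehat{\boldsymbol\beta}-z\varsigma_+-R,\ \ \mathbf a'\widehat{\boldsymbol\beta}+z\varsigma_-+R\,].$$

**Proposition 1.** *For every data set, the output of Algorithm 1 contains the interval $J_\eta(z)$ of the smoothed LAD estimator.*

Here $\|\boldsymbol\ell\|_2$ is the usual sandwich standard error, and $R$ is a computable allowance for nonlinearity.

## 3. FINITE-SAMPLE COVERAGE

The design is fixed or conditioned upon, and is otherwise arbitrary. We take all procedures to be measurable and use the following conditions.

(A1) The errors in (1) are independent, and each is symmetric about zero.

(A2) The observed sample differs from the sample (1) in at most $m$ pairs $(\mathbf x_i,y_i)$. The positions and the new values may depend on the whole sample.

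(A3) $T_S$ depends only on $S$ and the observations in $S$, and for all $\boldsymbol\beta$,
$$T_S(\mathbf X,\mathbf X\boldsymbol\beta-\mathbf y)=\mathbf a'\boldsymbol\beta-T_S(\mathbf X,\mathbf y).$$
A randomized estimator is allowed if its seed is independent of the errors and this identity holds for each seed.

Condition (A1) permits any number of scale-inflated outliers. Condition (A2) adds mean-shifted outliers and bad leverage points.

Condition (A3) is regression equivariance together with equivariance under a change of sign. It holds for least squares, LAD, weighted and trimmed LAD, and S- and MM-estimators with even losses. It also holds for the whole PWLAD procedure rerun on $S$, with all resolutions of ties included. Indeed, the screening in [10] uses only the design, and each LAD step is equivariant. The weight updates and the stability criterion see the responses only through absolute residuals.

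**Theorem 1.** *Suppose (A1)–(A3) hold. Let $d$ be an integer with $0\le d<n/2$, and let $k=n-1-2d+2m$. Then*
$$P(\theta\notin I_k)\le2P\{\mathrm{Bin}(n,1/2)\le d\}.$$

A 95% interval thus needs $k\approx1.96\sqrt n+2m$. For example, take $n=10{,}000$ and $m=0$. If the sign of an estimate survives the deletion of any 2% of the data, it is significant at the 5% level, however many covariates were fitted.

Equal costs are wasteful when a few observations carry most of the information about $\theta$. In the next two theorems the costs are free, and the budget no longer involves $n$.

**Theorem 2.** *Suppose (A1)–(A3) hold. For $0<\alpha<1$ and*
$$z=1+2\sqrt{\log(1/\alpha)}+\sqrt{2m},$$
*we have $P\{\theta\notin J_1(z)\}\le2\alpha$.*

**Theorem 3.** *Suppose (A1)–(A3) hold. Let $0<\eta\le10^{-6}$ and $1\le t\le\eta^{-1/6}/3$. For*
$$z=\sqrt2\,t\,(1+30\eta^{1/3})+2m\eta,$$
*we have $P\{\theta\notin J_\eta(z)\}\le2\Phi(-t)$.*

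In each theorem, half of the bound applies to each side of the interval. The next result shows what cannot be improved.

**Proposition 2.** *In (i) and (ii), consider the location model with continuous errors satisfying (A1), and let $T_S$ be the set of sample medians.*

*(i) If $d\ge m$, some contamination satisfying (A2) gives equality in Theorem 1.*

*(ii) For $m=0$ and fixed $\eta,z>0$, we have $\liminf_nP\{\theta\notin J_\eta(z)\}\ge2\Phi(-z/\sqrt2)$. Hence the factor $2$ before the root in Theorem 2 and the factor $\sqrt2$ in Theorem 3 are optimal.*

*(iii) Symmetry cannot be weakened to median zero. For all $C,\alpha>0$ there are a design, a contrast and i.i.d. continuous errors with median zero such that LAD has $P(\theta\in I_{\lfloor C\sqrt n\rfloor})\le\alpha$.*

Taking $\mathbf a=\mathbf x_i$ gives an outlier rule with finite-sample control of swamping. It requires no accurate initial fit.

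**Corollary 1.** *Suppose (A1)–(A3) hold, with (A3) holding for every contrast. Let $J^{(i)}$ be the interval of Theorem 2 for $\mathbf a=\mathbf x_i$, with $\alpha/(2n)$ in place of $\alpha$. For $\lambda\ge0$, flag observation $i$ when $\operatorname{dist}(y_i,J^{(i)})>\lambda$. With probability at least $1-\alpha$, simultaneously for all $\lambda$, every flagged observation either was replaced or has $|\varepsilon_i|>\lambda$.*

Without a model or symmetry, robustness still limits how often two replications can contradict each other. Let a rule assign a verdict to each subsample. Call a verdict *robust* if, for some $\mathbf c\in\mathcal C_\eta$, it is returned on $K^c$ for every $K$ with $c(K)\le z$.

**Corollary 2.** *Let the observations be independent, with arbitrary laws. Take $m=0$, and take $(\eta,z,\alpha)$ from Theorem 2 with $\eta=1$, or from Theorem 3 with $\alpha=\Phi(-t)$. For any rule and any two distinct verdicts,*
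$$P(\text{the first is robust})\cdot P(\text{the second is robust})\le\alpha.$$

## 4. LENGTH OF THE INTERVALS

Fix $t\ge1$, and for $n\ge3$ put $\eta_n=n^{-1/2}\log n$. Choose an allowance $m=o(\sqrt n/\log n)$. Let $z_n$ be the budget in Theorem 3 when its conditions hold, and otherwise the budget in Theorem 2 with $\alpha=\Phi(-t)$. Then $J_{\eta_n}(z_n)$ has coverage at least $1-2\Phi(-t)$ for every $n$ under (A1)–(A3), and $z_n\to\sqrt2\,t$.

In this section, (A1) holds and no observation has actually been replaced. We consider two settings.

(B1) The dimension $p$ and the vector $\mathbf a\ne0$ are fixed, and the $\mathbf x_i$ are uniformly bounded. The errors have densities $f_i$ that are uniformly bounded and equicontinuous at zero. The smallest eigenvalue of $\mathbf D_n=n^{-1}\sum_i2f_i(0)\mathbf x_i\mathbf x_i'$ is bounded away from zero.

(B2) The $\mathbf x_i$ are i.i.d. $N(0,\boldsymbol\Sigma)$ with $\boldsymbol\Sigma$ nonsingular, and are independent of the errors. We have $\mathbf a\neq 0$ and $p\log^3n=o(n)$. Both $\bar d_n=n^{-1}\sum_iE\psi'(\varepsilon_i)$ and $\bar v_n=n^{-1}\sum_iE\psi(\varepsilon_i)^2$ are bounded away from zero.

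Both settings allow Cauchy errors, and both allow a fixed proportion of the errors to have arbitrarily inflated scales.

**Theorem 4.** *Under (B1), let $\widehat\theta$ be a full-sample LAD estimate, and let $\mathrm{se}_n^2=n^{-2}\mathbf a'\mathbf D_n^{-1}\mathbf X'\mathbf X\mathbf D_n^{-1}\mathbf a$. The LAD interval $J_{\eta_n}(z_n)$ is contained in $\widehat\theta\pm\{t+o_P(1)\}\mathrm{se}_n$.*

This is the Wald interval that knows the values $f_i(0)$. The deletion interval involves no density estimate.

**Theorem 5.** *Under (B2), run Algorithm 1 with $\eta_n$, $z_n$ and $\nu=(\log n)^{-1/4}$. Let $\mathrm{se}_n^2=\mathbf a'\boldsymbol\Sigma^{-1}\mathbf a\,\bar v_n/(n\bar d_n^2)$. The endpoints of the output are*
$$\mathbf a'\widehat{\boldsymbol\beta}\pm\{t+o_P(1)\}\mathrm{se}_n,$$
*and $(\mathbf a'\widehat{\boldsymbol\beta}-\theta)/\mathrm{se}_n$ converges in law to $N(0,1)$. In particular, the coverage tends to $1-2\Phi(-t)$.*

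*Remark 3*: The factor $\sqrt2$ in Theorem 3 disappears from the length for a simple reason. To protect the lower endpoint, only observations that push the estimate upward need a substantial cost. These carry half of the variance.

## 5. DISCUSSION

Under symmetric errors, inference for an equivariant estimator reduces to a deterministic question: how far can a cheap deletion move it? Any certified answer is a confidence interval. No limit law, convexity or consistency is required. The proof compares two samples directly and never takes a supremum over the nuisance coefficients, which is why $p$ does not appear in the coverage bounds.

The results have limits. The constants in Theorem 3 make it useful only asymptotically, so Theorems 1 and 2 are the ones to use at practical sample sizes. Algorithm 1 is also conservative, and may return $\mathbb R$ unless $n$ is large. Coverage holds for PWLAD, but we have proved neither a length bound nor an efficient algorithm for it. Finally, when observations really are replaced, a short interval requires a robust estimator. Sharper deletion certificates for high-breakdown estimators would therefore be valuable.

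## 6. PROOFS

### 6.1 An isoperimetric inequality with two costs

Let $\mu$ be the uniform law on $\{-1,1\}^n$. For two points $s,s'$, let $D=\{i:s_i\ne s_i'\}$. In this subsection and the next, a prime on a sign vector or cost marks a second object, not a transpose.

**Proposition 3.** *Let $A,A'\subset\{-1,1\}^n$ have measure at least $\alpha$. Attach a cost $\mathbf c_s\in\mathcal C_\eta$ to each $s\in A$, and a cost $\mathbf c'_{s'}\in\mathcal C_\eta$ to each $s'\in A'$. Then there are $s\in A$ and $s'\in A'$ with*
$$\max\{c_s(D),c'_{s'}(D)\}\le z_0$$
*in each of the following cases:*

*(i) $z_0=1+2\sqrt{\log(1/\alpha)}$;*

*(ii) $z_0=\sqrt2\,t(1+30\eta^{1/3})$ and $\alpha=\Phi(-t)$, with $\eta$ and $t$ as in Theorem 3.*

Both parts use the same coupling. Set the costs to zero outside $A$ and $A'$. Let $Q$ and $Q'$ be laws on the cube, with conditional means $u_i=E_Q(s_i\mid s_{<i})$ and $u_i'=E_{Q'}(s_i'\mid s'_{<i})$. Take independent uniform variables $U_i$ on $[0,1]$. Successively set $s_i=1$ if and only if $U_i\le(1+u_i)/2$, and $s_i'=1$ if and only if $U_i\le(1+u_i')/2$. Then $s\sim Q$ and $s'\sim Q'$.

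Each value of $s$ corresponds to a box of values of $(U_1,\dots,U_n)$. Given the whole of $s$, the $U_i$ are therefore independent and uniform on the sides of that box. It follows that

$$q_i:=P(i\in D\mid s,s'_{<i})=\frac{\{s_i(u_i-u_i')\}_+}{1+s_iu_i}.$$

Write $\mathcal F_i=\sigma(s_{\le i},s'_{\le i})$ and $e_i=\operatorname{sign}(u_i-u_i')$. Then

$$E(q_i^2\mid\mathcal F_{i-1})=\frac{(u_i-u_i')^2}{2(1+e_iu_i)}.\tag{4}$$

For $\mathcal F_{i-1}$-measurable variables $\chi_i\in\{0,1\}$, define

$$N=\sum_i\chi_ic_{s,i}(1\{i\in D\}-q_i),\qquad Y=\sum_i\chi_i\{q_i^2-E(q_i^2\mid\mathcal F_{i-1})\}.$$

The terms of $N$ are martingale differences for the filtration $\sigma(s,s'_{\le i})$. This is what allows the cost to depend on all of $s$. The terms of $Y$ are martingale differences for $\mathcal F_i$. Thus $EN=EY=0$, and

$$EN^2=E\sum_i\chi_ic_{s,i}^2q_i(1-q_i),\qquad EY^2\le E\sum_i\chi_iq_i^4.\tag{5}$$

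By the Cauchy–Schwarz inequality,

$$\sum_{i\in D}\chi_ic_{s,i}\le\Big(\sum_i\chi_iq_i^2\Big)^{1/2}+N.\tag{6}$$

Exchanging the roles of $s$ and $s'$ defines $q_i'$, $N'$ and $Y'$, with the same properties.

*Proof of Proposition 3(i).* Let $Q,Q'$ be uniform on $A,A'$. Take $\chi_i=1$ and $L=\log(1/\alpha)$. The chain rule for relative entropy and Pinsker's inequality give $E\sum_iu_i^2\le2L$, and likewise for $u_i'$. So $V=\sum_i(u_i^2+u_i'^2)$ satisfies $EV\le4L$.

We claim that (4) is at most $u_i^2+u_i'^2$. By symmetry, assume $u_i>u_i'$. If $u_i\ge0$, the claim is immediate. If $u_i<0$, both $u_i-u_i'$ and $(u_i-u_i')/(1+u_i)$ are at most $|u_i'|$, and the claim follows.

Hence $\|q\|_2^2\le V+Y$ and $\|q'\|_2^2\le V+Y'$. By (5), $EY^2\le4L$ and $EN^2\le1/4$. Since these variables are centered, $EY_+\le\sqrt L$ and $EN_+\le1/4$. The same bounds hold for $Y'$ and $N'$. Now (6) and Jensen's inequality give

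$$E\max\{c_s(D),c'_{s'}(D)\}\le(4L+2\sqrt L)^{1/2}+\tfrac12\le2\sqrt L+1.$$

Some pair in $A\times A'$ does at least as well as this mean. □

For part (ii), conditioning on $A$ is too expensive. We instead steer into $A$ with probability just above one half.

**Lemma 1.** *Let $0<\kappa\le10^{-2}$ and $1\le t\le\kappa^{-1/2}/3$. Put $B_0=t+\kappa$ and $\tau=\kappa^{3/2}$. If $\mu(A)\ge\Phi(-t)$, there are a law $Q$ and a random set $F$ of coordinates such that $\{i\in F\}$ is determined by $s_{<i}$, $Q(A)\ge1/2+\kappa/3$, and on every path*

$$|F|\le B_0/\tau+1,\qquad\max_{i\notin F}|u_i|\le2B_0\tau\le\kappa,\qquad\sum_{i\notin F}u_i^2\le e^{32\kappa}B_0^2.$$

*Proof.* Put $H=\kappa^{-1/2}$ and $\rho=e^{5\kappa}$, and note that $B_0\le0.34H$. On any interval of length at most $3\tau$ within $[-1.5H,1.5H]$, the normal density $\varphi$ varies by a factor of at most $\rho$.

We generate the coordinates in order. The state consists of
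$$G=\Phi^{-1}\{\mu(A\mid\text{coordinates drawn so far})\}$$
and a reserve $B$, initially $B_0$. We stop steering as soon as $B=0$ or $|G|>H$, and draw the remaining coordinates uniformly. This happens by time $n$, when $G=\pm\infty$.

Before stopping, let $G_+\ge G_-$ be the two possible next values of $G$. Then $\Phi(G)=\{\Phi(G_+)+\Phi(G_-)\}/2$. We choose each step so that $\Phi(G+B)$ is a submartingale.

*Forced steps.* If $G_+-G\ge\tau$, put the coordinate in $F$, choose the value leading to $G_+$, and replace $B$ by $(B-\tau)_+$. Then $G+B$ does not decrease. There are at most $B_0/\tau+1$ such steps.

*Tilted steps.* Suppose $G_+-G<\tau$. Since $\rho<2$,
$$\Phi(G)-\Phi(G_-)=\Phi(G_+)-\Phi(G)<\Phi(G)-\Phi(G-2\tau).$$
Hence $\sigma:=(G_+-G_-)/2\le3\tau/2$. Set
$$u=\rho^3B\sigma,\qquad\widetilde B=B(1-\sigma^2/2).$$
Choose the value leading to $G_+$ with probability $(1+u)/2$, and replace $B$ by $\widetilde B$. We have $u\le2B_0\tau\le\kappa$.

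To check the submartingale property, for $0\le v\le B$ define
$$M(v)=\tfrac12\{\Phi(G_++v)+\Phi(G_-+v)\},\qquad\Delta(v)=\tfrac12\{\Phi(G_++v)-\Phi(G_-+v)\}.$$
Let $\varphi_{\min}$ and $\varphi_{\max}$ be the extremes of $\varphi$ on $[G_-+v,G_++v]$. Then $\varphi_{\max}\le\rho\varphi_{\min}$ and $\sigma\varphi_{\min}\le\Delta\le\sigma\varphi_{\max}$.

The function $\mathcal I=\varphi\circ\Phi^{-1}$ satisfies $\mathcal I''=-1/\mathcal I$. Therefore
$$\frac{dM}{dv}=\frac{\mathcal I(M+\Delta)+\mathcal I(M-\Delta)}2\ge\mathcal I(M)-\frac{\Delta^2}{2\varphi_{\min}}.$$
Dividing by $\mathcal I(M)\ge\varphi_{\min}$ shows that $\Phi^{-1}(M(v))$ has derivative at least $1-\rho^2\sigma^2/2$. Since $M(0)=\Phi(G)$,
$$\Phi^{-1}(M(\widetilde B))\ge G+\widetilde B(1-\rho^2\sigma^2/2)\ge G+B-\rho^2B\sigma^2.$$

The conditional mean of the next value of $\Phi(G+B)$ is $M(\widetilde B)+u\Delta(\widetilde B)$. Adding $u\Delta$ to $M$ raises $\Phi^{-1}$ by at least
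$$u\Delta/\varphi_{\max}\ge u\sigma/\rho=\rho^2B\sigma^2.$$
This proves the submartingale property.

Moreover, $u^2=\rho^6(B^2-\widetilde B^2)/(1-\sigma^2/4)$. As $B$ never increases, the sum of $u^2$ over tilted steps is at most $e^{32\kappa}B_0^2$.

Finally, $G+B\ge\kappa$ at the start. At the stopping time, $Q(A)=E\Phi(G)$ and $\Phi(G+B)-\Phi(G)\le\Phi(B_0-H)$. Thus
$$Q(A)\ge\Phi(\kappa)-\Phi(-0.66H)\ge\tfrac12+0.39\kappa-e^{-1/(5\kappa)}\ge\tfrac12+\kappa/3.\qquad\square$$

*Proof of Proposition 3(ii).* Apply Lemma 1 to $A$ and to $A'$ with $\kappa=\eta^{1/3}$, and couple the two laws. Then
$$P(s\in A,\ s'\in A')\ge2\kappa/3.\tag{7}$$

Take $\chi_i=1\{i\notin F\cup F'\}$. By (4) and Lemma 1, on every path,
$$\sum_i\chi_iE(q_i^2\mid\mathcal F_{i-1})\le v^2:=\frac{2e^{32\kappa}B_0^2}{1-\kappa},\qquad\chi_iq_i\le\frac{4B_0\tau}{1-\kappa}\le3v\tau.$$
Hence (5) gives
$$EY^2\le9v^4\kappa^3,\qquad EN^2\le\eta\,E\sum_i\chi_ic_{s,i}q_i\le\kappa^3v.$$
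Since $v\ge\sqrt2$, Chebyshev's inequality yields
$$P(Y>8\kappa v^2)\le9\kappa/64,\qquad P(N>3\kappa v)\le\kappa/12.$$

The same bounds hold for $Y'$ and $N'$. The four probabilities add to less than $2\kappa/3$. By (7), some pair in $A\times A'$ avoids all four events. For this pair, (6) bounds both costs by
$$2\eta(B_0/\tau+1)+v\sqrt{1+8\kappa}+3\kappa v\le t\kappa/4+\sqrt2\,te^{25\kappa}\le\sqrt2\,t(1+30\kappa).\qquad\square$$

### 6.2 Coverage

*Proof of Theorems 1–3.* Condition on $(|\varepsilon_i|)_{i\le n}$ and on any auxiliary randomness used by the estimator or the contamination. By (A1), we may write $\varepsilon_i=s_i|\varepsilon_i|$ with $s\sim\mu$. Let $O(s)$ be the set of replaced observations. Let $A$ be the set of $s$ for which the interval lies strictly to the right of $\theta$. It suffices to bound $\mu(A)$, because the left side is treated in the same way.

Take $s\in A$ and $s'\in-A$, with disagreement set $D$, and put
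$$K=D\cup O(s)\cup O(-s').$$
Outside $K$, the samples generated by $s$ and $-s'$ are both uncontaminated and have opposite errors. Their responses there are $\mathbf y$ and $2\mathbf X\boldsymbol\beta^*-\mathbf y$. By (A3),
$$T_{K^c}(-s')=2\theta-T_{K^c}(s).$$
These two nonempty sets cannot both lie in $(\theta,\infty)$. Since $s$ and $-s'$ both belong to $A$, the set $K$ must exceed the deletion budget for at least one of the two samples.

For Theorem 1, this gives $|D|\ge k+1-2m=n-2d$. So $s$ and $-s'$ differ in at most $2d$ coordinates, and $A$ has Hamming diameter at most $2d$. Kleitman's theorem [14] states that, for $2d<n$, such a set has at most $\sum_{j\le d}\binom nj$ elements.

For Theorems 2 and 3, each $s\in A$ has a cost $\mathbf c_s\in\mathcal C_\eta$ with $I(\mathbf c_s,z)\subset(\theta,\infty)$, where $\eta=1$ in Theorem 2. Suppose $\mu(A)\ge\alpha$, with $\alpha=\Phi(-t)$ in Theorem 3. Apply Proposition 3 with $A'=-A$ and $\mathbf c'_{s'}=\mathbf c_{-s'}$. It gives a pair for which $D$ has cost at most $z_0$ in both samples. The at most $2m$ other elements of $K$ add at most $\min(\sqrt{2m},2m\eta)$. So $K$ is within both budgets, a contradiction. □

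*Proof of Corollary 1.* Apply Theorem 2 to the $n$ rows of the uncontaminated design and take a union bound. On the resulting event, every observation that was not replaced has $\mathbf x_i'\boldsymbol\beta^*\in J^{(i)}$. Hence $\operatorname{dist}(y_i,J^{(i)})\le|\varepsilon_i|$. □

*Proof of Corollary 2.* Take two independent copies of the sample, indexed by $\pm1$. Let $Z^s$ take its $i$th observation from copy $s_i$. Given the two copies, let $A$ and $A'$ be the sets of $s$ for which the first and the second verdict, respectively, are robust in $Z^s$.

The samples $Z^s$ and $Z^{s'}$ agree outside $D$, so they receive the same verdict on $D^c$. Proposition 3 therefore implies $\min\{\mu(A),\mu(A')\}<\alpha$. For each $s$, the samples $Z^s$ and $Z^{-s}$ are independent copies of the original. So the product of the two probabilities equals $E\mu(A\cap(-A'))\le\alpha$. □

*Proof of Proposition 2.* All medians of a sample exceed $\theta$ exactly when a strict majority of the sample does. Let $n_+$ and $n_-$ count the positive and negative errors.

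(i) When $n_-\le d$, move $\min(m,n_-)$ of the observations below $\theta$ to above it. At most $d-m$ remain below. The majority then has margin at least $n-2(d-m)=k+1$, so it survives any $k$ deletions. Act symmetrically when $n_+\le d$. The two events are disjoint, and each has probability $P\{\mathrm{Bin}(n,1/2)\le d\}$.

(ii) Give cost $n_+^{-1/2}$ to the observations above $\theta$ and cost zero to the others. This vector is in $\mathcal C_\eta$ with probability tending to one. The interval lies above $\theta$ if $n_+-n_->z\sqrt{n_+}$, an event whose probability tends to $\Phi(-z/\sqrt2)$. The other side is symmetric.

(iii) Take $p$ groups of size $n/p$, each with its own location, and let $\theta$ be the sum of the locations. Let the errors be an equal mixture of the uniform laws on $[-1,0]$ and $[0,M]$. Given $n$ and $p$, choose $M$ so large that, with probability at least $1-\alpha/2$, all positive errors exceed $p$.

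On that event, the LAD estimate exceeds $\theta$ whenever no group is empty and some group has a strict majority of positive errors. Let $W_j$ be the sum of the error signs in group $j$. Then $\theta\notin I_k$ if $k<\min\{n/p,\sum_j(W_j)_+\}$. As $n\to\infty$, the variable $n^{-1/2}\sum_j(W_j)_+$ converges in law to $p^{-1/2}\sum_j(g_j)_+$, where the $g_j$ are independent standard normals. This limit tends to infinity in probability with $p$. Choose first $p$ and then $n$ large. □

### 6.3 The algorithm and the lengths

*Proof of Proposition 1.* Assume that $\mathbf X$ has rank $p$ and $\Lambda<1/4$. Put $d_i=\psi'(r_i)\in(0,1]$. For $\mathbf h\in\mathbb R^p$, write $v_i=\mathbf x_i'\mathbf h$ and $\|\mathbf h\|_*^2=\sum_id_iv_i^2$. Gershgorin's theorem, applied to the principal submatrices of $\mathbf P$, gives

$$\sum_{i\in K}v_i^2\le\Lambda\|\mathbf h\|_*^2\quad\text{and}\quad\sum_{i\in K}|v_i|\le\sqrt{k\Lambda}\,\|\mathbf h\|_*\qquad\text{whenever }|K|\le k.\tag{8}$$

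In particular, if $\|\mathbf h\|_*^2\le k/\Lambda$, fewer than $k$ indices have $|v_i|>1$.

Define $\xi_i=\psi(r_i-v_i)-\psi(r_i)+d_iv_i$. We always have $|\xi_i|\le|v_i|$. Since $|\psi''|\le\frac32\psi'$, for $|v_i|\le1$ we also have

$$\{\psi(r_i)-\psi(r_i-v_i)\}v_i\ge\tfrac12d_iv_i^2,\qquad|\xi_i|\le\tfrac32d_iv_i^2.\tag{9}$$

Fix $K$ with $|K|\le k$, and consider the objective on $K^c$ at $\widehat{\boldsymbol\beta}+\mathbf h$. Because $\sum_i\psi(r_i)\mathbf x_i=0$, its derivative in the direction $\mathbf h$ is
$$\sum_{i\notin K}\{\psi(r_i)-\psi(r_i-v_i)\}v_i+\sum_{i\in K}\psi(r_i)v_i.$$
For $\|\mathbf h\|_*^2\le k/\Lambda$, (8) and (9) bound this below by
$$\tfrac12(1-2\Lambda)\|\mathbf h\|_*^2-\sqrt{k\Lambda}\,\|\mathbf h\|_*.$$
This bound is positive on the nonempty range $4\sqrt{k\Lambda}<\|\mathbf h\|_*\le\sqrt{k/\Lambda}$. By convexity, every minimizer has $\|\mathbf h\|_*\le4\sqrt{k\Lambda}$.

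At a minimizer, $\sum_{i\notin K}b_i\psi(r_i-v_i)=0$. Also $\sum_i\ell_i=0$ and $\sum_ib_id_iv_i=\mathbf a'\mathbf h$. Therefore
$$\Big|\mathbf a'\mathbf h+\sum_{i\in K}\ell_i\Big|=\Big|\sum_{i\in K}b_id_iv_i+\sum_{i\notin K}b_i\xi_i\Big|\le\|\mathbf b\|_\infty\Big(2\sqrt{k\Lambda}\,\|\mathbf h\|_*+\tfrac32\|\mathbf h\|_*^2\Big)\le R.$$

Now take $c_i=\max\{(\ell_i)_+/\varsigma_+,\ \nu/\sqrt n\}$, with $0/0=0$. Then $\mathbf c\in\mathcal C_\eta$. If $c(K)\le z$, then $|K|\le k$ and $\sum_{i\in K}\ell_i\le z\varsigma_+$. So $I(\mathbf c,z)$ has lower endpoint at least $\mathbf a'\widehat{\boldsymbol\beta}-z\varsigma_+-R$. The upper endpoint follows by using $\boldsymbol\ell_-$. □

*Proof of Theorem 4.* Let $\mathbf S(\mathbf h)=\sum_i\operatorname{sign}(\varepsilon_i-\mathbf x_i'\mathbf h)\mathbf x_i$. Under (B1), the usual linearization [15, Chapter 4] holds: for each fixed $M$,

$$\sup_{\|\mathbf h\|_2\le M/\sqrt n}\|\mathbf S(\mathbf h)-\mathbf S(0)+n\mathbf D_n\mathbf h\|_2=o_P(\sqrt n).\tag{10}$$

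Pointwise, this follows from the mean and variance of the sum. Uniformity follows because $-\mathbf S$ is a subgradient of a convex function.

Put $b_i=\mathbf a'\mathbf D_n^{-1}\mathbf x_i/n$. Then $\|\mathbf b\|_2=\mathrm{se}_n\asymp n^{-1/2}$ and $\|\mathbf b\|_\infty=O(1/n)$. Let
$$U=\{i:b_i\varepsilon_i>0\text{ or }|\varepsilon_i|\le n^{-1/4}\}.$$
Chebyshev's inequality gives $\|\mathbf b_U\|_2^2=\{1/2+o_P(1)\}\mathrm{se}_n^2$. Fix $\nu\in(0,1)$ and set
$$c_i=\max\left\{\sqrt{1-\nu^2}\,\frac{|b_i|1\{i\in U\}}{\|\mathbf b_U\|_2},\ \frac\nu{\sqrt n}\right\}.$$
With probability tending to one, $\mathbf c\in\mathcal C_{\eta_n}$. This cost need not be observable, since (3) is an intersection over all costs.

Let $c(K)\le z_n$, so that $|K|=O(\sqrt n)$. Let $\boldsymbol\beta^*+\mathbf h$ be any LAD fit on $K^c$. Almost surely no fit has more than $p$ zero residuals. The subgradient condition then gives
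$$\mathbf S(\mathbf h)=\sum_{i\in K}\operatorname{sign}(\varepsilon_i-\mathbf x_i'\mathbf h)\mathbf x_i+O(1)=O(\sqrt n).$$
For a unit vector $\mathbf e$, the function $r\mapsto\mathbf e'\mathbf S(r\mathbf e)$ is nonincreasing. Together with (10), this shows that $\mathbf h=O_P(n^{-1/2})$ uniformly over these $K$ and fits. Applying (10) again, we get uniformly
$$\theta+\mathbf a'\mathbf h=\widehat\theta-\sum_{i\in K}b_i\operatorname{sign}(\varepsilon_i-\mathbf x_i'\mathbf h)+o_P(n^{-1/2}).$$

With probability tending to one, all terms of the sum with $i\notin U$ are nonpositive. The other terms add to at most
$$\frac{z_n\|\mathbf b_U\|_2}{\sqrt{1-\nu^2}}=\left\{\frac t{\sqrt{1-\nu^2}}+o_P(1)\right\}\mathrm{se}_n.$$
Since $\nu$ is arbitrary, this bounds the lower endpoint as claimed. The upper endpoint is symmetric. □

*Proof of Theorem 5.* By reparametrization and scaling, assume $\boldsymbol\Sigma=\mathbf I$ and $\|\mathbf a\|_2=1$. Matrix errors below are in operator norm.

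*Step 1: the fit.* Put $\mathbf H(\mathbf h)=\sum_i\psi'(\varepsilon_i-\mathbf x_i'\mathbf h)\mathbf x_i\mathbf x_i'$. Standard bounds for Gaussian matrices [25, Chapter 4] give
$$\mathbf X'\mathbf X/n=\mathbf I+o_P(1),\qquad\mathbf H(0)/n=\bar d_n\mathbf I+o_P(1).$$
With a union bound over sets of rows, they also give, for fixed small $r$,
$$\max_{|K|\le2rn}\|\mathbf X_K\|^2/n\le Cr\log(1/r)+o_P(1).$$

When $\|\mathbf X\|^2\le2n$ and $\|\mathbf h\|_2\le r$, at most $2rn$ indices have $|\mathbf x_i'\mathbf h|>\sqrt r$. Since $\psi'$ is bounded and Lipschitz,
$$\sup_{\|\mathbf h\|_2\le r}\|\mathbf H(\mathbf h)/n-\bar d_n\mathbf I\|\le C\sqrt r+o_P(1).$$
The score $\mathbf g=\sum_i\psi(\varepsilon_i)\mathbf x_i$ has $E\|\mathbf g\|_2^2\le np$. Convexity now gives $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*\|_2=O_P(\sqrt{p/n})$, and then

$$\widehat{\mathbf H}/n=\bar d_n\mathbf I+o_P(1),\qquad\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*-\mathbf g/(n\bar d_n)\|_2=o_P(\sqrt{p/n}).\tag{11}$$

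In particular, $1/\gamma=O_P(1)$.

*Step 2: rotation.* We use rotation invariance as in [9]. Replace $\mathbf X$ by $\mathbf X\mathbf O$, with $\mathbf O$ orthogonal, and keep the errors. The joint law is unchanged. The effect on $\mathbf b$, $\mathbf a'\mathbf g$ and $\mathbf a'(\widehat{\boldsymbol\beta}-\boldsymbol\beta^*)$ is that of replacing $\mathbf a$ by $\mathbf O\mathbf a$. To bound these quantities, we may therefore take $\mathbf a$ uniform on the sphere and independent of the data.

For a fixed vector $\mathbf v$, the variable $\mathbf a'\mathbf v$ is then bounded by $\|\mathbf v\|_2$ and sub-Gaussian with scale $\|\mathbf v\|_2/\sqrt p$. Since $\max_i\|\mathbf x_i\|_2^2=O_P(p+\log n)$, (11) gives
$$\|\mathbf b\|_\infty=O_P(\sqrt{\log n}/n),\qquad\mathbf a'\widehat{\boldsymbol\beta}-\theta=\frac{\mathbf a'\mathbf g}{n\bar d_n}+o_P(n^{-1/2}).$$
Given the errors, $\mathbf a'\mathbf g$ is centered normal with variance $\sum_i\psi(\varepsilon_i)^2=n\{\bar v_n+o_P(1)\}$. This proves asymptotic normality.

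*Step 3: the allowance $R$.* Put $\zeta=(p+\log n)/n$, so that $\max_iP_{ii}=O_P(\zeta)$. The off-diagonal part of column $i$ of $\mathbf P$ has norm at most $\sqrt{P_{ii}}$. Its direction is uniform, because the law of $\mathbf P$ is orthogonally invariant. Hence
$$\max_{i\ne j}|P_{ij}|=O_P(\sqrt{\zeta\log n/n}).$$
As $k=O(\sqrt n\log^{1/4}n)$, we obtain
$$\Lambda=O_P(\sqrt\zeta\log^{3/4}n)=o_P(1),\qquad R=O_P(n^{-1/2}\sqrt\zeta\log^{3/2}n)=o_P(n^{-1/2}).$$

*Step 4: the main term.* Let $\ell_i^0=\mathbf a'\mathbf x_i\psi(\varepsilon_i)/(n\bar d_n)$. By (11), $\|\mathbf b-\mathbf X\mathbf a/(n\bar d_n)\|_2=o_P(n^{-1/2})$. Also $\|\mathbf X\mathbf a\|_\infty=O_P(\sqrt{\log n})$ and $\|\mathbf r-\boldsymbol\varepsilon\|_2=O_P(\sqrt p)$. Since $\psi$ is bounded and Lipschitz, $\|\boldsymbol\ell-\boldsymbol\ell^0\|_2=o_P(n^{-1/2})$.

By symmetry and Chebyshev's inequality, $\|\boldsymbol\ell^0_\pm\|_2^2=\{1/2+o_P(1)\}\mathrm{se}_n^2$. Finally, $\|\boldsymbol\ell\|_\infty/\eta_n=o_P(n^{-1/2})$ and $\mathrm{se}_n\asymp n^{-1/2}$. Thus $z_n\varsigma_\pm+R=\{t+o_P(1)\}\mathrm{se}_n$. □
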